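\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restatedtheorem}{Theorem}
\newtheorem*{restatedproposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{A Short Proof of the Leading-Term Approximation\\
of the Shapley Value for Dataset Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Tamine, Heymann, Vono and Loiseau on
\emph{dataset valuation}: if the utility is a smooth functional of a kernel mean
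embedding, then the Shapley value of a fixed dataset among $I$ players is within
$O(1/I)$, in $L^1$, of an explicit leading term. We append a constant coordinate
to the feature map. Pooling datasets then becomes vector addition, and the utility
becomes homogeneous of degree zero. The theorem follows from the mean value theorem
and the variance of a single sample mean. The proof is self-contained, gives an
explicit constant, and needs only a second moment of the dataset sizes in place of
a uniform bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When several organizations train a model on their pooled data, they need a rule for
sharing the benefit. \emph{Dataset valuation} looks for such a rule by treating the
owners as the players of a cooperative game, and its usual answer is the Shapley
value \cite{shapley1953,ghorbani2019,jia2019,garrido2024}. This value is an average
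over exponentially many coalitions, which makes it hard to compute and to interpret.

Tamine, Heymann, Vono and Loiseau \cite{tamine2026} showed that it takes a simple
form in large games. They place one fixed owner $i$ among $I-1$ independently
sampled owners, and take a utility that depends smoothly on the mean embedding of
the pooled data. Their main result \cite[Theorem~3.2]{tamine2026} is that the
Shapley value $\phi_i^I$ lies within $O(1/I)$, in $L^1$, of a \emph{leading term}
$\Theta_i^I$, an explicit multiple of $\frac1I\sum_{k<I}\frac1k$.

Their proof, the only one we know of, works with the mean embedding of a coalition.
This is a ratio of two random sums, and the arrival of player $i$ moves it by a step
whose length and direction are both random. The embedding, the step length and a
Taylor remainder must each be controlled. This takes five lemmas, two separate
concentration estimates and four error series.

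We avoid these estimates by a change of coordinates. We record a dataset by the pair
(sum of features, number of points), and observe that rescaling this pair leaves the
utility unchanged. A coalition of $k$ players can therefore be represented by an
ordinary mean of $k$ independent vectors. The arrival of player $i$ is then a
\emph{deterministic} step, equal to a fixed vector divided by $k$. This observation
has two uses.

\begin{itemize}
\item[(a)] We prove the theorem of \cite{tamine2026} in full, with an explicit
constant and with square-integrable rather than bounded dataset sizes
(Theorem~\ref{thm:main}). The entire proof is the three steps of
Appendix~\ref{app:main}, and it quotes no lemma.
\item[(b)] The same inequality for a single coalition recovers the guarantees of
\cite{tamine2026} for stratified Monte Carlo and DU-Shapley. We also lower the
sufficient budget for permutation Monte Carlo by a factor of $I$
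(Proposition~\ref{prop:estimators}).
\end{itemize}

\paragraph{Related works.}
The model, the leading term and the theorem are due to \cite{tamine2026}. So is the
plan of showing that coalitions of size $k$ contribute an error $O(k^{-3/2})$; our
contribution is a direct route to that bound. Writing a game as a function of an
additive vector, and a marginal contribution as a derivative at a typical coalition,
is the idea behind the diagonal formula of Aumann and Shapley \cite{aumann1974},
extended to Banach spaces by Milchtaich \cite{milchtaich1998}. Liu, Lee, Zhang and
Tang \cite{liu2026} apply it to sampled data and obtain values of order $1/I$. They
assume smoothness up to the origin, which a nonconstant function homogeneous of
degree zero cannot have, so their result does not cover this setting. Mao and Liu
\cite{mao2026} write a marginal contribution as the integral of a derivative in the
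player's weight, and expand it around a reference point for each coalition size.
Garrido-Lucero et al.\ \cite{garrido2024} analyze smooth functions of the total
number of points. Finally, viewing a ratio of sums as a function of one joint mean is
standard in the delta method \cite[Chapter~3]{vaart1998}. We borrow these points of
view, but use none of these results.

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and $H_m=\sum_{k=1}^m 1/k$. Datasets are finite
multisets, and $\uplus$ is their union with multiplicity. For a real Hilbert space
$\cH$, the product $\cH\times\R$ carries the Hilbert norm
$\|(x,n)\|^2=\|x\|^2+n^2$. Random vectors are understood to be strongly measurable.

\section{Problem Setup}
\label{sec:setup}

We recall the model of \cite{tamine2026} and largely keep its notation.

\subsection{The game and its Shapley value}

Player $i$ holds a fixed dataset $D_i$ of $n_i\ge1$ points of a data space
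$\mathcal Z$. For $I\ge2$, the surrounding players $j\in[I-1]$, whose labels are
regarded as distinct from $i$, hold datasets $D_j$ of sizes $n_j$. A coalition $S$
holds $D_S=\biguplus_{j\in S}D_j$. Given a utility $v$ on datasets, put
$\Delta_i(D):=v(D\uplus D_i)-v(D)$. The Shapley value of player $i$ is
\begin{equation}
\label{eq:shapley}
\phi_i^I=\frac1I\sum_{k=0}^{I-1}\binom{I-1}{k}^{-1}
\sum_{S\subseteq[I-1],\ |S|=k}\Delta_i(D_S).
\end{equation}

\subsection{Smooth utilities}

Let $\varphi:\mathcal Z\to\cH$ be a feature map into a real Hilbert space, for
instance a reproducing kernel Hilbert space. The mean embedding of a nonempty
dataset is $\mu(D):=\frac1{|D|}\sum_{z\in D}\varphi(z)$. We set $\mu(\emptyset):=0$
and $\mu_i:=\mu(D_i)$.

\begin{assumption}[Bounded features]
\label{ass:bounded}
For some $\kappa<\infty$, we have $\|\varphi(z)\|\le\kappa$ on $\mathcal Z$.
\end{assumption}

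\begin{assumption}[Smooth utility]
\label{ass:smooth}
We have $v(D)=F(\mu(D))$, where $F:\cH\to\R$ is Fr\'echet differentiable,
$\|\nabla F\|\le G$, and $\nabla F$ is $M$-Lipschitz.
\end{assumption}

\subsection{The surrounding population}

\begin{assumption}[Independent players]
\label{ass:population}
The datasets $D_1,D_2,\dots$ of the surrounding players are independent and
identically distributed, with $n_1\ge1$ almost surely and $\E[n_1^2]<\infty$.
\end{assumption}

The hypothesis $1\le n_1\le n_{\max}$ of \cite{tamine2026} is a special case. The
mean size, the reference embedding and the first-order signal are
\[
\bar n:=\E[n_1],\qquad
\mu^\star:=\frac1{\bar n}\,\E\sum_{z\in D_1}\varphi(z),\qquad
c_i:=\ip{\nabla F(\mu^\star)}{\mu_i-\mu^\star}.
\]
Both $\mu_i$ and $\mu^\star$ have norm at most $\kappa$. The leading term is
\[
\Theta_i^I:=\frac{n_ic_i}{\bar n}\,\frac{H_{I-1}}{I}.
\]

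\section{Asymptotic Characterization by Homogeneity}
\label{sec:main}

This section explains where the leading term comes from and then states the theorem.
The starting point is to postpone the division by $|D|$ in the mean embedding.

\begin{definition}[Homogeneous coordinates]
\label{def:coordinates}
For a dataset $D$, and for $x\in\cH$ and $n>0$, let
\[
W(D):=\sum_{z\in D}(\varphi(z),1)\in\cH\times\R,
\qquad
\Phi(x,n):=F(x/n).
\]
We write $W_j:=W(D_j)$, so that $W_i=n_i(\mu_i,1)$ and
$W^\star:=\E[W_1]=\bar n(\mu^\star,1)$.
\end{definition}

The map $W$ is additive under pooling, and $v(D)=\Phi(W(D))$ when $D$ is nonempty.
Moreover, $\Phi(\lambda a)=\Phi(a)$ for all $\lambda>0$. For a coalition $S$ of
$k\ge1$ players, we are thus free to divide by the deterministic number $k$ instead
of the random number of points:
\[
\Delta_i(D_S)=\Phi\Bigl(A+\frac1k\,W_i\Bigr)-\Phi(A),
\qquad A=\frac1k\sum_{j\in S}W_j .
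\]
So $k\Delta_i(D_S)$ is a difference quotient of one fixed function, in one fixed
direction, at a sample mean. By the chain rule, the derivative of $\Phi$ in the
direction $W_i$ is
\begin{equation}
\label{eq:psi}
\psi(x,n):=\frac{d}{dt}\Big|_{t=0}F\Bigl(\frac{x+tn_i\mu_i}{n+tn_i}\Bigr)
=\frac{n_i}{n}\ip{\nabla F(x/n)}{\mu_i-x/n}.
\end{equation}
At the population mean it equals $\psi(W^\star)=n_ic_i/\bar n$, the coefficient of
the leading term. The sample mean is typically within $O(k^{-1/2})$ of $W^\star$.
We therefore expect $\Delta_i(D_S)$ to equal $\psi(W^\star)/k$ up to a summable
error $O(k^{-3/2})$.

To state the resulting bound, set
\[
\rho:=\sqrt{1+\kappa^2},\qquad
L:=n_i\rho\,(3G+2\kappa M),\qquad
\sigma^2:=\E\|W_1-W^\star\|^2 .
\]
Since $\|W(D)\|\le\rho|D|$, we have $\sigma^2\le\rho^2\,\E[n_1^2]<\infty$. In the
setting of \cite{tamine2026}, $\sigma\le\rho\,n_{\max}$.

\begin{theorem}[Leading-term approximation]
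\label{thm:main}
Under Assumptions~\ref{ass:bounded}--\ref{ass:population}, for every $I\ge2$,
\[
\E\bigl|\phi_i^I-\Theta_i^I\bigr|\le\frac{\kappa G+3L(\sigma+\rho n_i)}{I}.
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. The numerator does not depend on $I$, so
this implies \cite[Theorem~3.2]{tamine2026}. If $c_i\ne0$, dividing by
$|\Theta_i^I|$ and using $H_{I-1}\ge\log I$ gives
\begin{equation}
\label{eq:relative}
\E\bigl|\phi_i^I/\Theta_i^I-1\bigr|=O(1/\log I),
\end{equation}
and hence the scale $\log I/I$ of \cite[Corollary~3.3]{tamine2026}. The rate $1/I$
cannot be improved in general. Indeed, if every point of every dataset equals the
same $z_0$, then $\Theta_i^I=0$ and $\phi_i^I=\bigl(F(\varphi(z_0))-F(0)\bigr)/I$.

\paragraph{Comparison with the original proof.}
The argument of \cite[Appendix~D.1]{tamine2026} is built around the random weight
$\alpha_S=n_i/(|D_S|+n_i)$. It needs an update formula involving $\alpha_S$
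(Lemma~C.1 there), bounds on $\alpha_S$ and $\alpha_S^2$ (Lemma~C.6), and a
four-part comparison of $\alpha_S$ with $n_i/(k\bar n)$ through the concentration of
$1/|D_S|$ (Step~3). Here the weight is exactly $1/k$, and these steps do not arise.
Nor do we need a Taylor remainder (Lemma~C.2) or a concentration bound for the ratio
$\mu(D_S)$ (Lemma~C.4). What remains is the variance of a sample mean and the fact
that $\psi$ is Lipschitz. The latter is the product rule for bounded Lipschitz
functions, which also appears inside their Lemma~C.5.

\section{Consequences for Shapley Estimators}
\label{sec:estimators}

The proof of Theorem~\ref{thm:main} bounds $\Delta_i(D)$ for an arbitrary dataset
$D$, whether or not it belongs to a coalition. It therefore applies to estimators as
well. We consider three of those studied in \cite[Section~4]{tamine2026}.

\paragraph{Estimators stratified by size.}
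Two of them have the form $\frac1I\sum_{k=0}^{I-1}\Gamma_k$, with
$\Gamma_0=\Delta_i(\emptyset)$. For stratified Monte Carlo
$\widehat\phi_{i,\mathrm{strat}}^I$ \cite{maleki2013}, the term $\Gamma_k$ is the
average of $\Delta_i(D_S)$ over a prescribed positive number of uniformly drawn
coalitions of size $k$. For DU-Shapley $\widehat\phi_{i,\mathrm{DU}}^I$
\cite{garrido2024}, it is $\Delta_i(\widetilde D_k)$. Here $\widetilde D_k$ consists
of $\lfloor k\widehat n\rfloor$ points drawn uniformly without replacement from
$D_{[I-1]}$, and $\widehat n:=|D_{[I-1]}|/(I-1)$.

\paragraph{Permutation sampling.}
The third estimator, $\widehat\phi_{i,\mathrm{MC}}^I$ \cite{castro2009,maleki2013},
draws $m_I$ independent uniform orderings of the players. It averages
$\Delta_i(D_S)$ over the corresponding sets $S$ of predecessors of $i$.

\begin{proposition}[Errors of the three estimators]
\label{prop:estimators}
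Under Assumptions~\ref{ass:bounded}--\ref{ass:population}:
\begin{enumerate}
\item $\E|\widehat\phi_{i,\mathrm{strat}}^I-\Theta_i^I|=O(1/I)$ and
$\E|\widehat\phi_{i,\mathrm{DU}}^I-\Theta_i^I|=O(1/I)$;
\item $\E|\widehat\phi_{i,\mathrm{MC}}^I-\phi_i^I|\le3\kappa Gn_i/\sqrt{I\,m_I}$.
\end{enumerate}
If $c_i\ne0$, the ratio of each estimator to $\phi_i^I$ tends to $1$ in probability,
provided in the last case that $m_I\gg I/\log^2I$.
\end{proposition}

We prove this in Appendix~\ref{app:estimators}. For bounded sizes, the first part is
due to \cite[Proposition~4.4 and Lemmas~D.6--D.7]{tamine2026}, where the DU-Shapley
case relies on an exponential inequality for sampling without replacement. The second
part relaxes the budget $m_I\gg I^2/\log^2I$ of \cite[Proposition~4.1]{tamine2026}.
It makes quantitative a decay of the variance that those authors pointed out when
discussing their experiments.

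\section{Conclusion}

In homogeneous coordinates, the marginal contribution of a dataset to $k$ other
players is an increment of one smooth function over a step proportional to $1/k$.
Summing these step sizes gives the harmonic number in the leading term. The sampling
error of a mean gives the $O(1/I)$ remainder.

\paragraph{Limitations.}
Apart from the condition on dataset sizes, we have not enlarged the model of
\cite{tamine2026}. The argument uses the independence of the players and a Lipschitz
gradient. It also needs a utility that is unchanged when every point is duplicated,
since this is what makes $\Phi$ homogeneous. We have not tried to optimize the
dependence of the constant on $n_i$ or on the population.

\newpage
\appendix

\section{Proofs}

\paragraph{Outline.}
Appendix~\ref{app:main} proves the main theorem from
Definition~\ref{def:coordinates} and formula~\eqref{eq:psi}.
Appendix~\ref{app:estimators} treats the estimators and is not needed for the
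theorem.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{restatedtheorem}[Theorem~\ref{thm:main}, restated]
Under Assumptions~\ref{ass:bounded}--\ref{ass:population}, for every $I\ge2$, we have
$I\,\E|\phi_i^I-\Theta_i^I|\le\kappa G+3L(\sigma+\rho n_i)$.
\end{restatedtheorem}

\begin{proof}
Let $K:=\{(x,n)\in\cH\times\R:\ n\ge1,\ \|x\|\le\kappa n\}$. This set contains
$W^\star$, and it is stable under adding $tW_i$ for $t\ge0$.

\medskip\noindent\textbf{1. The derivative $\psi$ is $L$-Lipschitz on $K$.}
Write $u=x/n$. For two points $(x,n)$ and $(x',n')$ of $K$,
\[
\|u-u'\|=\frac{\|(x-x')-(n-n')u'\|}{n}\le\rho\,\|(x,n)-(x',n')\|.
\]
On $K$, the three factors $1/n$, $\nabla F(u)$ and $\mu_i-u$ in \eqref{eq:psi} are
thus Lipschitz with constants $1$, $M\rho$ and $\rho$. They are bounded by $1$, $G$
and $2\kappa$. Changing one factor at a time shows that $\psi$ is Lipschitz with
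constant $n_i(2\kappa G+2\kappa M\rho+G\rho)\le L$.

\medskip\noindent\textbf{2. One marginal contribution.}
Let $D$ be a dataset with $|D|\ge k\ge1$, and put $A:=W(D)/k\in K$. By homogeneity
and the mean value theorem, there is $t\in(0,1/k)$ such that
\begin{equation}
\label{eq:mvt}
\Delta_i(D)=\Phi(A+W_i/k)-\Phi(A)=\frac1k\,\psi(A+tW_i).
\end{equation}
Since $\psi(W^\star)=n_ic_i/\bar n$ and $\|W_i\|\le\rho n_i$, Step~1 gives the
deterministic bound
\begin{equation}
\label{eq:key}
\Bigl|\Delta_i(D)-\frac{n_ic_i}{k\bar n}\Bigr|
\le\frac Lk\Bigl(\|A-W^\star\|+\frac{\rho n_i}{k}\Bigr).
\end{equation}

\medskip\noindent\textbf{3. Averaging.}
Fix $S\subseteq[I-1]$ with $|S|=k\ge1$, and take $D=D_S$, which has at least $k$
points. Then $A$ is the mean of $k$ independent copies of $W_1$, so
$\E\|A-W^\star\|^2=\sigma^2/k$. By the Cauchy--Schwarz inequality, the right side of
\eqref{eq:key} has expectation at most $L(\sigma+\rho n_i)k^{-3/2}$. For the empty
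coalition, $|\Delta_i(\emptyset)|=|F(\mu_i)-F(0)|\le\kappa G$. As
$I\Theta_i^I=\sum_{k=1}^{I-1}n_ic_i/(k\bar n)$, the triangle inequality in
\eqref{eq:shapley} yields
\[
I\,\E\bigl|\phi_i^I-\Theta_i^I\bigr|
\le\kappa G+L(\sigma+\rho n_i)\sum_{k\ge1}k^{-3/2}
\le\kappa G+3L(\sigma+\rho n_i).
\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:estimators}}
\label{app:estimators}

\begin{restatedproposition}[Proposition~\ref{prop:estimators}, restated]
Under Assumptions~\ref{ass:bounded}--\ref{ass:population}, the estimators
$\widehat\phi_{i,\mathrm{strat}}^I$ and $\widehat\phi_{i,\mathrm{DU}}^I$ are within
$O(1/I)$ of $\Theta_i^I$ in $L^1$, and $\widehat\phi_{i,\mathrm{MC}}^I$ is within
$3\kappa Gn_i/\sqrt{I\,m_I}$ of $\phi_i^I$ in $L^1$. If $c_i\ne0$, the ratio of each
to $\phi_i^I$ tends to $1$ in probability, provided in the last case that
$m_I\gg I/\log^2I$.
\end{restatedproposition}

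\begin{proof}
We take the estimators in turn.

\medskip\noindent\textbf{1. Stratified Monte Carlo.}
The coalitions are drawn independently of the datasets. After conditioning on them,
Step~3 of Appendix~\ref{app:main} applies unchanged and gives the same constant.

\medskip\noindent\textbf{2. DU-Shapley.}
Fix $1\le k\le I-1$ and let $m=\lfloor k\widehat n\rfloor\ge k$. Put
$A=W(\widetilde D_k)/k$ and $B=W(D_{[I-1]})/(I-1)$. By \eqref{eq:key} and the
summation in Step~3, it suffices to show that $\E\|A-W^\star\|=O(k^{-1/2})$
uniformly in $I$.

Condition on the datasets, and list the vectors $(\varphi(z),1)-B/\widehat n$, for
$z\in D_{[I-1]}$, in a uniformly random order $\xi_1,\xi_2,\dots$. They are
exchangeable and sum to zero, so $\E\ip{\xi_r}{\xi_s}\le0$ for $r\ne s$. Hence
$\E\|\xi_1+\dots+\xi_m\|^2\le m\,\E\|\xi_1\|^2\le k\widehat n\rho^2$. Taking
$\widetilde D_k$ to be the first $m$ points, we have
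\[
A-W^\star=\frac{\xi_1+\dots+\xi_m}{k}
+\frac{m-k\widehat n}{k}\,\frac{B}{\widehat n}+(B-W^\star).
\]
Now average over the datasets. Using $\E[\widehat n]=\bar n$,
$|m-k\widehat n|\le1$ and $\|B/\widehat n\|\le\rho$, we obtain
\[
\E\|A-W^\star\|\le\rho\sqrt{\frac{\bar n}{k}}+\frac\rho k+\frac{\sigma}{\sqrt{I-1}}
\le\frac{\rho\sqrt{\bar n}+\rho+\sigma}{\sqrt k}.
\]

\medskip\noindent\textbf{3. Permutation Monte Carlo.}
Since $|\psi|\le2\kappa Gn_i$ on $K$, equation \eqref{eq:mvt} gives
$|\Delta_i(D_S)|\le2\kappa Gn_i/|S|$ for nonempty $S$. The number of predecessors of
$i$ is uniform on $\{0,\dots,I-1\}$. Given the datasets, each sampled contribution
therefore has mean $\phi_i^I$ and second moment at most
\[
\frac{\kappa^2G^2}{I}\Bigl(1+4n_i^2\sum_{k\ge1}k^{-2}\Bigr)
\le\frac{9\kappa^2G^2n_i^2}{I}.
\]
The $m_I$ samples are conditionally independent, so the stated bound follows from
the Cauchy--Schwarz inequality. It is $o(\log I/I)$ when $m_I\gg I/\log^2I$.

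\medskip\noindent\textbf{4. Relative errors.}
Suppose that $c_i\ne0$, so that $|\Theta_i^I|\ge(n_i|c_i|/\bar n)\log I/I$. By
Steps~1--3 and Theorem~\ref{thm:main}, each estimator divided by $\Theta_i^I$ tends
to $1$ in $L^1$. So does $\phi_i^I/\Theta_i^I$, by \eqref{eq:relative}. The quotient
of these two ratios thus tends to $1$ in probability.
\end{proof}

\end{document}
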